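\documentclass[aps,pra,onecolumn,nofootinbib,11pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caM}{\mathcal{M}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\eref}[1]{Eq.~\textup{(\ref{#1})}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{A Short Proof of the Shadow-Norm Bounds for Qudit Clifford Circuits with and without Magic Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sample cost of shadow estimation is controlled by the shadow norm. For qudits of odd prime dimension $d$, Mao, Yi, and Zhu showed that random Clifford measurements cost at most $\mathcal{O}(d)$ times as much as for qubits, and that one magic gate removes this factor. Their proof depends on an extensive analysis of the commutant of the third tensor power of the Clifford group. Here we prove both results directly, with the original constants, for every odd prime, every number of qudits, and every choice of diagonal magic gates. The first bound follows from the unitarity of Fourier matrices and permutation matrices. The second requires in addition one cubic exponential sum. Besides the basic stabilizer formalism, we use only Witt's extension theorem and the absolute values of a Gauss sum and a Jacobi sum.
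\end{abstract}

\maketitle

\emph{Introduction}---Classical shadows allow many expectation values of an unknown quantum state to be estimated from one set of randomized measurements \cite{HKP}. The variance of the estimator involves the third moment of the measurement ensemble. For qubits this moment is easy to compute, because the Clifford group is a unitary 3-design. For odd prime local dimension $d$, the group is only a 2-design \cite{Zhu,Webb}. The difference is visible already for one qudit, where King, Wan, and McClean found that the variance for a basis projector can grow linearly with $d$ \cite{KWM}.

Mao, Yi, and Zhu \cite{MYZ} settled the problem for any number of qudits. They bounded the squared shadow norm of a traceless operator by $2d-1$ times its squared Hilbert-Schmidt norm, and showed that a single magic gate replaces $2d-1$ by an absolute constant. The only proof we know of is in their companion paper \cite{ZMY}, a study of more than a hundred pages that also treats many other questions. It starts from the Schur-Weyl duality of Gross, Nezami, and Walter \cite{GNW} and classifies the stochastic Lagrangian subspaces of $\bbF_d^6$, whose structure depends on $d$ modulo 3. It then shows that the associated operators span the commutant for any number of qudits, constructs a dual frame, bounds a map attached to each operator, and counts the solutions of cubic equations on each subspace. Later work on the commutant includes a description by Pauli sums \cite{BELMO}, the spectrum of its Gram matrix \cite{MT}, and a treatment of three copies of a qutrit system by cubic invariants of the characteristic function \cite{FL}.

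In this Letter, we prove the results of Ref.~\cite{MYZ} without any theory of the commutant. We keep the numbering of that paper, so the main results are Theorems~\ref{thm:global} and~\ref{thm:magic}; Theorems~\ref{thm:local} and~\ref{thm:proj} are by-products. The proof has three steps. First, expanding the observable in Weyl operators reduces every norm estimate to the norm of a scalar matrix. Second, the relevant matrix has Fourier-invariant rows. Together with Witt's theorem, this makes it a combination of Fourier and permutation matrices, with coefficients that can be read off from $d$ entries. Third, for a magic state these coefficients reduce to one cubic sum. No result of Refs.~\cite{MYZ,ZMY,GNW} is assumed.

Several ingredients come from earlier work. Pauli and Weyl expansions of shadow variances appear in Refs.~\cite{HKP,BKGJ,Bertoni,KWM}, and in Ref.~\cite{MYZ} for local measurements. Third moments were studied through orbits of pairs of Pauli operators in Refs.~\cite{Zhu,Webb}. The Fourier invariance is a finite form of Sussman's identity for ambiguity functions \cite{Sussman}, and a special case is used in stabilizer testing \cite{GNW}. Expanding in $\mathcal{O}(d)$ bounded terms, and evaluating the coefficients qudit by qudit with Gauss and Jacobi sums, is the strategy of Ref.~\cite{ZMY}. Our contribution is the direct way of obtaining the expansion, the norm bounds, and the constants.

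\medskip
\emph{Shadow estimation}---Throughout, $d$ is an odd prime, $n\geq1$ is the number of qudits, and $D=d^n$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. For a unit vector $|\phi\>$, let $\phi=|\phi\>\<\phi|$ and $\<O\>_\phi=\<\phi|O|\phi\>$. Operators $O$ need not be Hermitian.

A shadow protocol draws a unitary $U$ from an ensemble $\caE$ and measures in the basis $|\phi_\bfb\>=U^\dag|\bfb\>$, $\bfb\in\bbF_d^n$. Its measurement channel and squared shadow norm are \cite{HKP}
\begin{equation}\label{eq:def}
\caM(O)=\bbE\sum_\bfb\<O\>_{\phi_\bfb}\,\phi_\bfb,\qquad
\|O\|_\sh^2=\max_\sigma\,\bbE\sum_\bfb\<\sigma\>_{\phi_\bfb}\bigl|\<\caM^{-1}(O)\>_{\phi_\bfb}\bigr|^2,
\end{equation}
where $\sigma$ ranges over density operators. With $N$ samples, the mean square error in estimating the expectation value of $O$ is at most $\|O\|_\sh^2/N$.

For $0\leq k\leq n$, let $\caE_k$ be the ensemble of unitaries
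\begin{equation}
U=\bigl(FT_1\otimes\cdots\otimes FT_k\otimes I^{\otimes(n-k)}\bigr)C.
\end{equation}
Here $C$ is uniform in the Clifford group $\Cl(n,d)$, $F$ is the Fourier gate, and $T_1,\dots,T_k$ are arbitrary $T$ gates (see Appendixes A and B). In particular, $\caE_0=\Cl(n,d)$. With $|+\>=F|0\>$, we have $T_j^\dag F^\dag|b\>=Z^{-b}T_j^\dag|+\>$ and $|b\>=X^b|0\>$. These powers of $Z$ and $X$ can be absorbed into $C$, so each $\phi_\bfb$ has the same distribution as
\begin{equation}\label{eq:fiducial}
\phi=C^\dag\psi C,\qquad |\psi\>=T_1^\dag|+\>\otimes\cdots\otimes T_k^\dag|+\>\otimes|0\>^{\otimes(n-k)}.
\end{equation}
For traceless $O$, the 2-design property gives $\caM^{-1}(O)=(D+1)O$. Hence
\begin{equation}\label{eq:S}
\|O\|_\sh^2=\|S_\psi\|,\qquad S_\psi:=D(D+1)^2\,\bbE\bigl[|\<O\>_\phi|^2\,\phi\bigr]\geq0.
\end{equation}

\medskip
\emph{Shadow norms for local Clifford measurements}---When every qudit is rotated independently, the cost depends on the number of qudits on which the observable acts.

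\begin{theorem}\label{thm:local}
Let $\caE=\Cl(1,d)^{\otimes n}$ and $O=\tilde O\otimes I^{\otimes(n-m)}$, where $\tilde O$ acts on $m$ qudits. Then $\|O\|_\sh^2\leq d^m\|\tilde O\|_2^2$.
\end{theorem}

In our approach this amounts to computing the row sums of a $d^2\times d^2$ matrix; see Sec.~\ref{sec:local} of the Supplemental Material (SM) below.

\medskip
\emph{Shadow norms for global Clifford measurements}---For the full Clifford group the bound is independent of $n$. By a stabilizer basis we mean the joint eigenbasis of a maximal commuting set of Weyl operators.

\begin{theorem}\label{thm:global}
Let $\caE=\Cl(n,d)$. Every traceless operator $O$ satisfies
\begin{equation}\label{eq:global}
\|O\|_2^2\leq\|O\|_\sh^2\leq(2d-3)\|O\|_2^2+2\|O\|^2.
\end{equation}
When $O$ is also diagonal in a stabilizer basis,
\begin{equation}\label{eq:diag}
\|O\|_\sh^2\leq(d-1)\|O\|_2^2+d\|O\|^2,
\end{equation}
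and for such $O$ with $n=1$ one has $\|O\|_\sh^2=(d+1)\|O\|^2$.
\end{theorem}

The constants have a simple origin. Up to a factor smaller than one, $S_\psi$ is a sum of $2d-1$ operators. Two of them are $OO^\dag$ and $O^\dag O$. Each of the other $2d-3$ is $\|O\|_2^2$ times a compression of a unitary. For stabilizer projectors, all these operators attain their norms on a common eigenvector, and the result is exact.

\begin{theorem}\label{thm:proj}
Let $\caE=\Cl(n,d)$ and $O=P-r\bbI/D$, where $P$ is a stabilizer projector of rank $r$ with $1\leq r\leq d^{n-1}$. Then
\begin{equation}\label{eq:proj}
\frac{\|O\|_\sh^2}{\|O\|_2^2}=\frac{D+1}{D+d}\left(d-1-\frac dD+\frac dr\right).
\end{equation}
\end{theorem}

Theorems~\ref{thm:global} and~\ref{thm:proj} are proved in SM Sec.~\ref{sec:global}.

\medskip
\emph{The effect of magic gates on the shadow norm}---Adding $T$ gates changes only the coefficients of the $2d-1$ operators. Up to finite-size corrections, three coefficients stay equal to one. Each gate multiplies the others by $2/d$ if $d\not\equiv1\pmod 3$, and by numbers in $[0,4/d]$ if $d\equiv1\pmod 3$. In SM Sec.~\ref{sec:magic} we compute these factors and absorb the corrections using positivity and convexity.

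\begin{theorem}\label{thm:magic}
Let $\caE=\caE_k$ with $1\leq k\leq n$ and any $T$ gates $T_1,\dots,T_k$. Every traceless operator $O$ satisfies $\|O\|_\sh^2\leq\tilde\gamma_{d,k}\|O\|_2^2$, where
\begin{equation}\label{eq:gamma}
\tilde\gamma_{d,k}=
\begin{cases}
3+\dfrac{2^{k+1}(d-2)}{d^k}, & d\not\equiv1\pmod3,\\[2ex]
3+\dfrac98\cdot\dfrac{4^k}{d^{k-1}}, & d\equiv1\pmod3.
\end{cases}
\end{equation}
\end{theorem}

In particular, one $T$ gate gives $\|O\|_\sh^2\leq\frac{15}{2}\|O\|_2^2$ for all $d$ and $n$.

\medskip
\emph{Summary}---We have derived all four theorems of Ref.~\cite{MYZ} from a norm inequality, a Fourier expansion, and a cubic sum. The expansion holds in the same form for every pure state $\psi$, every odd prime $d$, and every $n\geq1$. The residue of $d$ modulo 3 first matters when the cubic sum is evaluated. The further results of Ref.~\cite{ZMY}, such as the spectra of moment operators and the constructions of exact 3-designs, are not needed and are not reproved here.

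\begin{center}
\textbf{\large End Matter}
\end{center}

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\emph{Appendix A: Weyl operators and Clifford unitaries}---Let $\omega=e^{2\pi i/d}$, $Z|x\>=\omega^x|x\>$, $X|x\>=|x+1\>$, and $F=d^{-1/2}\sum_{x,y}\omega^{xy}|x\>\<y|$. For $u=(p,q)$ in $V:=\bbF_d^n\times\bbF_d^n$, define $W_u=\bigotimes_j\omega^{-p_jq_j/2}Z^{p_j}X^{q_j}$, with the division performed in $\bbF_d$. In terms of the symplectic product $[(p,q),(p',q')]=p\cdot q'-q\cdot p'$,
\begin{equation}\label{eq:weyl}
W_uW_v=\omega^{[u,v]/2}W_{u+v}=\omega^{[u,v]}W_vW_u,\qquad W_u^\dag=W_{-u},\qquad \tr(W_u^\dag W_v)=D\delta_{u,v}.
\end{equation}
Thus every pure state satisfies
\begin{equation}\label{eq:parseval}
\phi=\frac1D\sum_{w\in V}\<W_w^\dag\>_\phi W_w,\qquad \sum_{w\in V}|\<W_w\>_\phi|^2=D.
\end{equation}
The Clifford group is the normalizer of the group $\{\omega^aW_u\}$. Each Clifford unitary obeys $CW_uC^\dag\propto W_{Mu}$ for some $M\in\Sp(2n,d)$, and $C\mapsto M$ is a surjective homomorphism \cite{Gross}. A stabilizer projector of rank $r$ is the average of the $D/r$ elements of a subgroup of $\{\omega^aW_u\}$ that does not contain $\omega\bbI$.

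\emph{Witt's theorem} \cite{Artin} states that a linear bijection between two subspaces of $V$ that preserves the symplectic product extends to an element of $\Sp(2n,d)$. Consequently, the nonzero vectors form one orbit, and the orbit of a linearly independent pair $(u,v)$ is determined by $[u,v]$.

\medskip
\setcounter{equation}{0}
\renewcommand{\theequation}{B\arabic{equation}}
\emph{Appendix B: Magic gates and character sums}---As in Refs.~\cite{HV,MYZ}, a $T$ gate is $T=\sum_x\tilde\omega^{f(x)}|x\>\<x|$, where $f$ is a cubic polynomial with integer coefficients whose leading coefficient $c$ is not divisible by $d$. For $d\geq5$, one takes $\tilde\omega=\omega$. For $d=3$, one takes $\tilde\omega=e^{2\pi i/9}$ and $f(x)=cx^3+3c'x^2$. In both cases $\tilde\omega^{f(x)}$ is a $d$-periodic function on the integers, and $\zeta:=\tilde\omega^{3c}$ is a primitive $d$th root of unity.

If $d\not\equiv1\pmod3$, cubing permutes $\bbF_d$. If $d\equiv1\pmod3$, let $\eta$ be a multiplicative character of order three, with $\eta(0)=0$. Then $\eta(-1)=1$, and each $x\in\bbF_d$ has $1+\eta(x)+\bar\eta(x)$ cube roots. The Gauss and Jacobi sums satisfy \cite{IR}
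\begin{equation}\label{eq:GJ}
G:=\sum_{x\in\bbF_d}\eta(x)\zeta^x,\qquad J:=\sum_{x\in\bbF_d}\eta\bigl(x(1-x)\bigr),\qquad |G|=|J|=\sqrt d.
\end{equation}

\clearpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
\textbf{\large Supplemental Material}
\end{center}

Sections~\ref{sec:aux}--\ref{sec:magic} contain the complete proofs of Theorems~\ref{thm:global}--\ref{thm:magic}. Section~\ref{sec:local} applies the same method to local measurements.

\section{Auxiliary results}\label{sec:aux}

\subsection{A norm inequality}

Fix $O=\sum_{u\in V}o_uW_u$, so that $\|O\|_2^2=D\sum_u|o_u|^2$. To each $D^2\times D^2$ complex matrix $K$ indexed by $V\times V$, associate the operator
\begin{equation}
\Phi(K):=\sum_{u,v\in V}K(u,v)\,(o_uW_u)(o_vW_v)^\dag.
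\end{equation}
We use the following form of the operator Cauchy-Schwarz inequality.

\begin{lemma}\label{lem:norm}
$\|\Phi(K)\|\leq\|K\|\,\|O\|_2^2/D$.
\end{lemma}

\begin{proof}
The block row $R=\sum_u\<u|\otimes o_uW_u$ satisfies $\Phi(K)=R(K\otimes\bbI)R^\dag$ and $RR^\dag=\sum_u|o_u|^2\,\bbI$.
\end{proof}

Now let $O$ be traceless, so that $o_0=0$. For $t\in\bbF_d$, define
\begin{equation}
A_t:=\Phi\bigl(\omega^{t[u,v]}\bigr),\qquad B_t:=\Phi\bigl(D\delta_{v,tu}\bigr),
\end{equation}
where each matrix is specified by its $(u,v)$ entry. For $t\neq0$, the first matrix is $D$ times a unitary Fourier matrix, and the second is $D$ times a permutation matrix. Lemma~\ref{lem:norm} and the relation $\omega^{[u,v]}W_uW_v^\dag=W_v^\dag W_u$ therefore give
\begin{equation}\label{eq:AB}
A_0=OO^\dag,\qquad A_1=O^\dag O,\qquad B_0=0,\qquad \|A_t\|,\|B_t\|\leq\|O\|_2^2\quad\text{for all }t.
\end{equation}

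\subsection{The average over a Clifford orbit}

For a pure state $\psi$, define
\begin{equation}\label{eq:beta}
\kappa_\psi(u,v):=\<W_u\>_\psi\<W_v^\dag\>_\psi\<W_vW_u^\dag\>_\psi,\qquad
\beta_t=\beta_t(\psi):=\frac1D\sum_{u\in V}\kappa_\psi(u,tu).
\end{equation}
The product $\kappa_\psi(u,v)$ does not change if $W_u$ or $W_v$ is multiplied by a phase. Each $\beta_t$ is multiplicative under tensor products, and $\beta_0=\beta_1=1$ by \eref{eq:parseval}. For the state $|0\>^{\otimes n}$, $\kappa(u,v)$ equals 1 if $W_u$ and $W_v$ are both diagonal and 0 otherwise, so all $\beta_t$ equal 1.

\begin{lemma}\label{lem:orbit}
For every pure state $\psi$ and traceless $O$, the operator in \eref{eq:S} is
\begin{equation}\label{eq:orbit}
S_\psi=\frac{D+1}{D-1}\sum_{t\in\bbF_d}(\beta_t-\theta)(A_t+B_t),\qquad \theta:=\frac{1+\sum_t\beta_t}{D+d}.
\end{equation}
\end{lemma}

\begin{proof}
The distribution of $\phi=C^\dag\psi C$ is invariant under $\phi\mapsto W_a^\dag\phi W_a$. This map multiplies $\<W_u\>_\phi\<W_v^\dag\>_\phi\<W_w^\dag\>_\phi$ by $\omega^{[a,u-v-w]}$, so this product has mean zero unless $w=u-v$. Expanding $\phi$ by \eref{eq:parseval}, we get
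\begin{equation}\label{eq:twirl}
D\,\bbE\bigl[\<W_u\>_\phi\<W_v^\dag\>_\phi\,\phi\bigr]=\bbE[\kappa_\phi(u,v)]\,W_uW_v^\dag.
\end{equation}
Hence $S_\psi=\Phi(K)$, where, with $M$ uniform in $\Sp(2n,d)$,
\begin{equation}
K(u,v)=(D+1)^2\,\bbE\,\kappa_\phi(u,v)=(D+1)^2\,\bbE\,\kappa_\psi(Mu,Mv).
\end{equation}
Since $o_0=0$, only the rows with $u\neq0$ matter. Fix such a $u$.

By Witt's theorem, $K(u,v)$ depends only on $[u,v]$ for $v$ outside the line $\bbF_du$. So the row $K(u,\cdot)$ is a function of $[u,v]$ plus a function supported on this line. In other words, it is a linear combination of the functions $\omega^{t[u,v]}$ and $D\delta_{v,tu}$ with $t\in\bbF_d$.

For each $t$, the Fourier transform $\hat g(w)=D^{-1}\sum_v\omega^{[v,w]}g(v)$ exchanges these two functions. On the other hand, it fixes $\kappa_\phi(u,\cdot)$, and hence $K(u,\cdot)$. Indeed, $\omega^{[v,w]}W_v=W_w^\dag W_vW_w$, so \eref{eq:parseval} and $\phi=|\phi\>\<\phi|$ give
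\begin{equation}
\frac1D\sum_v\omega^{[v,w]}\kappa_\phi(u,v)=\<W_u\>_\phi\,\<W_w^\dag\,\phi\,W_wW_u^\dag\>_\phi=\kappa_\phi(u,w).
\end{equation}
Averaging the linear combination with its Fourier transform, we obtain numbers $c_t$ such that
\begin{equation}
K(u,v)=\sum_tc_t\bigl(\omega^{t[u,v]}+D\delta_{v,tu}\bigr)\qquad\text{for all }v\in V.
\end{equation}

To find them, set $v=tu$. As $Mu$ is uniform on $V\setminus\{0\}$ and $\kappa_\psi(0,0)=1$,
\begin{equation}\label{eq:line}
Dc_t+\sum_sc_s=K(u,tu)=(D+1)^2\,\frac{D\beta_t-1}{D^2-1}.
\end{equation}
These $d$ equations have the unique solution $c_t=\frac{D+1}{D-1}(\beta_t-\theta)$, which does not depend on $u$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:global} and~\ref{thm:proj}}\label{sec:global}

For $\caE=\Cl(n,d)$, all $\beta_t$ equal 1 and $1-\theta=(D-1)/(D+d)$. Lemma~\ref{lem:orbit} becomes
\begin{equation}\label{eq:stab}
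0\leq S_\psi=\frac{D+1}{D+d}\sum_{t\in\bbF_d}(A_t+B_t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By \eref{eq:AB}, one of the $2d$ operators in \eref{eq:stab} vanishes, two have norm $\|O\|^2$, and the other $2d-3$ have norm at most $\|O\|_2^2$. This proves the upper bound in \eref{eq:global}. For the lower bound, \eref{eq:line} gives $K(u,u)=D+1$, so
\begin{equation}
\|S_\psi\|\geq\frac{\tr S_\psi}{D}=(D+1)\sum_u|o_u|^2\geq\|O\|_2^2.
\end{equation}

If $O$ is diagonal in a stabilizer basis, then $[u,v]=0$ whenever $o_uo_v\neq0$. So all $d$ operators $A_t$ equal $OO^\dag$, and \eref{eq:diag} follows. If in addition $n=1$, each such pair satisfies $v=tu$ for exactly one $t$. Then $\sum_tB_t=d\,OO^\dag$ and $S_\psi=(d+1)OO^\dag$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
The nonzero terms $o_uW_u$ are $r/D$ times the nonidentity elements of the stabilizer group. They commute, so $A_t=O^2$ for all $t$. Their labels $u$ form a subspace with the origin removed, and each term acts as $r/D$ on the range of $P$. On this range, $A_t$ therefore acts as $(1-r/D)^2=\|O\|^2$, and $B_t$ with $t\neq0$ acts as $D\sum_u|o_u|^2=\|O\|_2^2$. The triangle inequality in \eref{eq:stab} is thus saturated:
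\begin{equation}
\|O\|_\sh^2=\frac{D+1}{D+d}\bigl[(d-1)\|O\|_2^2+d(1-r/D)^2\bigr].
\end{equation}
Dividing by $\|O\|_2^2=r(1-r/D)$ gives \eref{eq:proj}.
\end{proof}

\section{Proof of Theorem~\ref{thm:magic}}\label{sec:magic}

Since $\beta_t$ is multiplicative, it is enough to compute it for one qudit.

\begin{lemma}\label{lem:magic}
Let $|\psi\>=T^\dag|+\>$ for a $T$ gate $T$, and let $t\neq0,1$. Then $\beta_t=2/d$ if $d\not\equiv1\pmod3$, and $0\leq\beta_t\leq4/d$ if $d\equiv1\pmod3$. In both cases,
\begin{equation}\label{eq:betasum}
1-\frac3d\leq\sum_{t\neq0,1}\beta_t\leq\frac94.
\end{equation}
\end{lemma}

\begin{proof}
Write $\psi_x=\tilde\omega^{-f(x)}/\sqrt d$ for the amplitudes. Phases do not affect $\kappa_\psi$, so for $u=(p,q)$ we may replace $W_u$ by $X^qZ^p$ and $W_{tu}$ by $X^{tq}Z^{tp}$. This gives
\begin{equation}
\kappa_\psi(u,tu)=\sum_{x,y,z}\omega^{p(x-ty+(t-1)z)}\,
\bigl(\bar\psi_{x+q}\psi_x\bigr)\bigl(\bar\psi_y\psi_{y+tq}\bigr)\bigl(\bar\psi_{z+tq}\psi_{z+q}\bigr).
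\end{equation}
Put $y=z+s$. Averaging over $p$ forces $x=z+ts$, so
\begin{equation}\label{eq:six}
\beta_t=\sum_{z,q,s}\psi_{z+q}\,\psi_{z+ts}\,\psi_{z+s+tq}\;\bar\psi_{z+s}\,\bar\psi_{z+tq}\,\bar\psi_{z+q+ts}.
\end{equation}
By periodicity, we may regard all variables as integers. The triples $(q,ts,s+tq)$ and $(s,tq,q+ts)$ have the same sum and the same sum of squares. The sum of cubes of the second minus that of the first is $3t(1-t)qs(q-s)$. Only the leading coefficient of the cubic $f(z+\cdot)$ therefore contributes, and the summand in \eref{eq:six} equals $d^{-3}\zeta^{t(1-t)qs(q-s)}$, with $\zeta=\tilde\omega^{3c}$. Summing over $z$, and replacing $s$ by $qs$ when $q\neq0$, we find
\begin{equation}\label{eq:cubic}
\beta_t=\frac1{d^2}\sum_{s,q\in\bbF_d}\zeta^{\,t(1-t)\,s(1-s)\,q^3}.
\end{equation}

The values $s=0,1$ contribute $2/d$. If $d\not\equiv1\pmod3$, cubing is a bijection, and the sum over $q$ vanishes for every other $s$. Then $\beta_t=2/d$ and $\sum_{t\neq0,1}\beta_t=2-4/d$, which satisfies \eref{eq:betasum}.

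If $d\equiv1\pmod3$, counting cube roots as in Appendix B gives $\sum_q\zeta^{aq^3}=2\re[\bar\eta(a)G]$ for $a\neq0$. Hence
\begin{equation}
\beta_t=\frac2d+\frac2{d^2}\re\bigl[\bar\eta\bigl(t(1-t)\bigr)G\bar J\,\bigr],\qquad
\sum_{t\neq0,1}\beta_t=2-\frac4d+\frac2{d^2}\re\bigl[G\bar J^2\bigr].
\end{equation}
By \eref{eq:GJ}, $0\leq\beta_t\leq4/d$, and the sum differs from $2-4/d$ by at most $2/\sqrt d$. Equation~(\ref{eq:betasum}) follows because $2/\sqrt d\leq1/4+4/d$, and $2/\sqrt d\leq1-1/d$ for $d\geq7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:magic}]
Normalize $\|O\|_2=1$, and let $\psi$ be the state in \eref{eq:fiducial}. For $t\neq0,1$, $\beta_t$ is a product of $k$ nonnegative numbers described by Lemma~\ref{lem:magic}. Set $\tau=2/(D+1)$, so that the prefactor in \eref{eq:orbit} is $1/(1-\tau)$.

We have $\theta\geq\tau$. For $n\geq2$, this follows from $\theta\geq3/(D+d)$ and $D\geq2d$. For $n=1$, \eref{eq:betasum} gives $\theta\geq(4-3/d)/(2d)\geq2/(d+1)$. Now $\sum_t(A_t+B_t)$ is positive semidefinite by \eref{eq:stab}, so replacing $\theta$ by $\tau$ in \eref{eq:orbit} can only increase the positive operator $S_\psi$. Using \eref{eq:AB} and $\beta_0=\beta_1=1$, we conclude that
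\begin{equation}\label{eq:h}
\|O\|_\sh^2\leq3+\frac{2h(\tau)}{1-\tau},\qquad h(x):=\sum_{t\neq0,1}|\beta_t-x|.
\end{equation}

If $d\not\equiv1\pmod3$, then $\beta_t=(2/d)^k\in[\tau,1]$ for $t\neq0,1$, so $|\beta_t-\tau|\leq(1-\tau)\beta_t$. The right-hand side of \eref{eq:h} is at most $3+2(d-2)(2/d)^k=\tilde\gamma_{d,k}$.

If $d\equiv1\pmod3$, let $\mu=\frac12(4/d)^k$. Then $\tau\leq\mu\leq2/d$, and $0\leq\beta_t\leq2\mu$ for $t\neq0,1$. Hence
\begin{equation}
h(\mu)\leq(d-2)\mu\leq d\mu(1-\mu).
\end{equation}
Bounding $k-1$ factors of $\beta_t$ by $4/d$ and summing the last one by \eref{eq:betasum}, we also have
\begin{equation}
h(0)\leq\frac94\Bigl(\frac4d\Bigr)^{k-1}=\frac98\,d\mu.
\end{equation}
Thus $h(x)\leq\frac98d\mu(1-x)$ at $x=0$ and at $x=\mu$. Since $h$ is convex, the inequality also holds at $x=\tau$. The right-hand side of \eref{eq:h} is therefore at most $3+\frac94d\mu=\tilde\gamma_{d,k}$.
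\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{sec:local}

\begin{proof}
On one qudit, $\caM^{-1}(W_u)=\lambda_uW_u$, where $\lambda_0=1$ and $\lambda_u=d+1$ for $u\neq0$. For a random single-qudit stabilizer state $\phi$, $\bbE\,\kappa_\phi(u,v)$ is the probability that $u$ and $v$ both lie on a line chosen uniformly from the $d+1$ lines through the origin of $\bbF_d^2$. So the matrix
\begin{equation}
K_1(u,v):=\lambda_u\lambda_v\,\bbE\,\kappa_\phi(u,v)
\end{equation}
has entry 1 if $u=0$ or $v=0$, entry $d+1$ if $u$ and $v$ are nonzero and proportional, and entry 0 otherwise. It is symmetric with nonnegative entries, and all its row sums equal $d^2$. Hence $\|K_1\|=d^2$.

Apply \eref{eq:twirl} to each qudit in \eref{eq:def}. The last $n-m$ qudits drop out because $K_1(0,0)=1$. We obtain $\|O\|_\sh^2=\|\Phi(K_1^{\otimes m})\|$, where $\Phi$ is formed from $\tilde O$. Lemma~\ref{lem:norm}, which does not require a traceless operator, bounds this by $d^{2m}\|\tilde O\|_2^2/d^m=d^m\|\tilde O\|_2^2$.
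\end{proof}

\end{document}
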